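# Convex splitting of sum-of-non-convex objectives over networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strongly convex global cost often reaches a network as a sum of non-convex local costs, each involving the variables of a few nodes. We ask when the same cost can be rewritten as a sum of convex functions over small clusters. Let the sum be $c$-strongly convex, and the local costs $\delta$-upper and $\Delta$-lower smooth. When $\delta$ and $\Delta$ are comparable, we settle the question up to constants for every bounded-degree network and every family of clusters. A rewriting always exists if and only if some random partition into these clusters cuts each link with probability $O(c/\Delta)$. For all $c\ll\Delta\le\delta$, the necessary and sufficient cluster diameter on large bounded-degree planar and doubling networks is of order $\sqrt{\delta\Delta}/c$. On general networks of $N$ nodes, a further factor $\log N$ is sufficient and sometimes necessary. The upper bounds use only fixed weights and zero-sum diagonal corrections. The lower bounds hold for arbitrary convex functions chosen with full knowledge of the costs.

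***Index Terms*—** Sum-of-non-convex objective, convex decomposition, partial separability, random partitions.

## 1. INTRODUCTION

Zhang, Chen and Richard [1] analyze diffusion adaptation when the local costs are non-convex and their sum is strongly convex. One of their motivations is distributed beamforming [2], where non-convexity appears because a convex cost is divided among overlapping neighborhoods. In their experiments, which follow [3], it is created by adding diagonal matrices that sum to zero. In both cases, non-convexity comes from the way the global cost is distributed. This raises a basic question: when can a network remove it by distributing the cost differently?

Several gradient methods tolerate non-convex local costs [1, 4–6], but their analyses do not address this question. A convex rewriting has other benefits. It makes the convex theory of dual decomposition and multiplier methods available, and it keeps the objective convex when clusters are reweighted or dropped.

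The closest earlier work is that of Griewank and Toint [7], who make the terms of a partially separable function locally convex by shifting quadratics among them. For quadratic costs, the answer is the chordal decomposition theorem: a positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on cliques [7, 8]. Kubjas et al. [9, Sec. 8] study decompositions of general convex functions over cliques. We know of no published result that characterizes the clusters needed on a general network, or that separates the roles of upper and lower smoothness.

In this paper, we show that convex splitting is governed by random partitions of the network at the length scale $\sqrt{\delta/\Delta}$. A good random partition yields a splitting. Conversely, every network carries one smooth problem whose every splitting yields a good random partition. We then derive sharp cluster diameters and identify the network families on which clusters of bounded size suffice.

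**Notation.** The restriction of a block vector $\boldsymbol w$ to a set of nodes $S$ is $\boldsymbol w_S$. We write $\boldsymbol A[\boldsymbol v]=\boldsymbol v^\top\boldsymbol A\boldsymbol v$ and identify symmetric matrices with quadratic forms. Hessians of functions with Lipschitz gradient are understood almost everywhere. Complex blocks are treated as real blocks of twice the dimension.

## 2. CONVEX SPLITTING OF A SUM-OF-NON-CONVEX COST

### 2.1. Model assumptions

Each node $k$ of a set $V$ of $N\ge2$ nodes owns a block $\boldsymbol w_k\in\mathbb R^{M_k}$. The global cost is

$$J(\boldsymbol w)=\sum_i J_i(\boldsymbol w_{S_i}),\tag{1}$$

where $S_i\subseteq V$ is the *scope* of the $i$-th local cost. Scopes may be pairs of nodes, or neighborhoods as in [2]. Node $k$ belongs to $d_k$ scopes, and $d=\max_kd_k$.

The network $G$ links two nodes when they share a scope. We assume that $G$ is connected and measure all distances in $G$. The ball of radius $t$ around $k$ is $\mathcal B(k,t)$. We set $B=\max_k|\mathcal B(k,2)|$, and use *bounded degree* to mean that $d$ and $B$ are bounded.

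A *problem* is any choice of block dimensions and local costs that satisfies the two curvature assumptions of [1].

**A.1.** *The function $J-\frac c2\|\boldsymbol w\|^2$ is convex.*

**A.2.** *For each $i$, both $J_i+\frac\Delta2\|\boldsymbol w_{S_i}\|^2$ and $\frac\delta2\|\boldsymbol w_{S_i}\|^2-J_i$ are convex.*

Throughout, we take

$$0<c\le\Delta\le\delta,\qquad s\triangleq\big\lfloor\sqrt{\delta/\Delta}\big\rfloor\ge\tfrac12\sqrt{\delta/\Delta}.\tag{2}$$

For bounded $d$, the case $\Delta>\delta$ changes only constants. Indeed, convexity of $J$ and upper smoothness of the other terms make every $J_i$ $(d-1)\delta$-lower smooth.

### 2.2. Clusters and random partitions

Let $\mathcal C$ be a family of subsets of $V$, called *clusters*, that contains all scopes and is closed under taking subsets.

**D.1.** *A problem splits over $\mathcal C$ if there are real-valued convex functions $F_C$ such that*

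$$J(\boldsymbol w)=\sum_{C\in\mathcal C}F_C(\boldsymbol w_C)\quad\text{for all }\boldsymbol w.\tag{3}$$

**D.2.** *Let $P$ range over random partitions of $V$ into members of $\mathcal C$, and let $P(k)$ be the part containing $k$. Define*

$$p_t(\mathcal C)\triangleq\min_P\max_{\mathrm{dist}(k,\ell)\le t}\Pr\{P(k)\ne P(\ell)\},\tag{4}$$

$$q_t(\mathcal C)\triangleq\min_P\max_k\Pr\{\mathcal B(k,t)\not\subseteq P(k)\}.\tag{5}$$

Both quantities depend only on the network and the clusters.

## 3. SPLITTING ANALYSIS

The analysis has two steps. We first build a splitting from a random partition, using a cutoff argument related to IMS localization [10]. We then extract a random partition from any splitting of one hard problem. This second step uses oscillations at separated scales, in the spirit of the laminate counterexamples of [11], and the randomized rounding of Kleinberg and Tardos [12].

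### 3.1. From partitions to splittings

**Theorem 1 (Sufficient Condition).** *If $q_{s+1}(\mathcal C)\le c/(34d\Delta)$, then every problem splits over $\mathcal C$. One can take*

$$F_C(\boldsymbol w_C)=\sum_{i:\,S_i\subseteq C}a_{C,i}J_i(\boldsymbol w_{S_i})+\tfrac12\boldsymbol D_C[\boldsymbol w],\tag{6}$$

*where $a_{C,i}\ge0$, $\sum_Ca_{C,i}=1$, and the $\boldsymbol D_C$ are diagonal, supported on $C$, and sum to zero. These coefficients do not depend on the costs.*

*Proof.* Let $\tilde J_i=J_i+\frac\Delta2\|\boldsymbol w_{S_i}\|^2$ and $\boldsymbol A_i=\nabla^2\tilde J_i$. By A.1 and A.2,

$$0\le\boldsymbol A_i[\boldsymbol v]\le2\delta\|\boldsymbol v_{S_i}\|^2,\qquad\sum_i\boldsymbol A_i[\boldsymbol v]\ge\sum_k(c+\Delta d_k)\|\boldsymbol v_k\|^2.\tag{7}$$

Fix a partition $P$ into clusters. Let $e_k\in[1,\infty]$ be the distance from $k$ to $V\setminus P(k)$, and set

$$h_k=\max\Big\{0,\,1-\frac{e_k-1}{s}\Big\},\qquad\bar h_i=\max_{k\in S_i}h_k,\qquad\chi_i=1-\bar h_i^2 .$$

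Linked nodes satisfy $|h_k-h_\ell|\le1/s$, and $\chi_i=0$ whenever $S_i$ meets two parts. Let $X=\{k:\mathcal B(k,s+1)\not\subseteq P(k)\}$. Then $h_k=0$ outside $X$, and $S_i\subseteq X$ whenever $\bar h_i>0$.

Given $\boldsymbol v$, put $\boldsymbol v_k'=(1-h_k^2)\boldsymbol v_k$. If $\bar h_i=0$, then $\boldsymbol v'=\boldsymbol v$ on $S_i$. Otherwise, on $S_i$,

$$\boldsymbol v'=\chi_i\boldsymbol v+\bar h_i^2\boldsymbol x,\qquad\boldsymbol x_k=(1-h_k^2/\bar h_i^2)\boldsymbol v_k .$$

Since $\bar h_i^2-h_k^2\le2\bar h_i/s$, we have $\bar h_i\|\boldsymbol x_k\|\le2\|\boldsymbol v_k\|/s$. Convexity of $\boldsymbol A_i[\cdot]$ and the bound $8\delta/s^2\le32\Delta$ then give

$$\boldsymbol A_i[\boldsymbol v']\le\chi_i\boldsymbol A_i[\boldsymbol v]+32\Delta\|\boldsymbol v_{S_i}\|^2 .$$

Summing over $i$ and applying (7) to $\boldsymbol v'$, we obtain

$$\sum_i\chi_i\boldsymbol A_i[\boldsymbol v]\ge\sum_k\omega_k\|\boldsymbol v_k\|^2,\qquad\omega_k=\begin{cases}c+\Delta d_k,&k\notin X,\\-32\Delta d_k,&k\in X.\end{cases}$$

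Hence $\Phi_P=\sum_i\chi_i\tilde J_i-\frac12\sum_k\omega_k\|\boldsymbol w_k\|^2$ is convex. It is a sum of functions of the disjoint parts of $P$, so each of these functions is convex. Moreover,

$$J=\Phi_P+\sum_i(1-\chi_i)\tilde J_i+\frac12\sum_k(\omega_k-\Delta d_k)\|\boldsymbol w_k\|^2.\tag{8}$$

Average (8) over a random partition attaining $q=q_{s+1}(\mathcal C)$. The first two terms remain sums of convex cluster functions. The last becomes one as well, because

$$\mathbb E\{\omega_k-\Delta d_k\}\ge c(1-q)-33d\Delta q\ge c-34d\Delta q\ge0 .$$

Collecting terms by cluster gives (6). ∎

### 3.2. From splittings to partitions

The functions in (3) need not have the form (6), so the converse needs a constraint that holds for all functions. Let $\mathcal L=\sum_{a,b}\lambda_{ab}\partial_a\partial_b$, with $\boldsymbol\lambda$ constant and symmetric. Call a nonzero linear form $\xi(\boldsymbol w)=\boldsymbol\xi^\top\boldsymbol w$ *null* for $\mathcal L$ if $\boldsymbol\lambda[\boldsymbol\xi]=0$. The next lemma shows that conditioning on a rapid oscillation of a null form hardly changes the average of $\mathcal LF$.

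**Lemma 1 (Null Oscillations).** *Let $\xi$ be null for $\mathcal L$, and let $\rho$ be a smooth, compactly supported probability density. Let $\varphi\ge0$ be smooth and $1$-periodic with mean one. For large $m$, let $\rho_m$ be the probability density proportional to $\rho\,\varphi(m\xi)$. Then*

$$\lim_{m\to\infty}\ \sup_{\|\nabla^2F\|_\infty\le1}\Big|\int(\rho_m-\rho)\,\mathcal LF\Big|=0.\tag{9}$$

*Proof.* Subtract an affine function so that $F$ and $\nabla F$ vanish at the origin. Then $F$ and its first two derivatives are uniformly bounded on the support of $\rho$. Put $\alpha=\varphi-1$. Two integrations by parts give

$$\int\rho\,\alpha(m\xi)\,\mathcal LF=\int F\,(\mathcal L\rho)\,\alpha(m\xi)+2m\int F\,(\boldsymbol\xi^\top\boldsymbol\lambda\nabla\rho)\,\alpha'(m\xi).\tag{10}$$

The term of order $m^2$ is absent because $\boldsymbol\lambda[\boldsymbol\xi]=0$.

Both $\alpha$ and $\alpha'$ have mean zero, so they have bounded second primitives. Integrating by parts twice along $\boldsymbol\xi$ shows that each integral on the right of (10) is $O(m^{-2})$, uniformly in $F$. The left side is therefore $O(1/m)$. The same argument gives $\int\rho\,\varphi(m\xi)=1+O(m^{-2})$, and (9) follows. ∎

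We now construct the hard problem in normalized units. Fix $\gamma\in(0,1]$.

**Coordinates.** Each node $k$ has a coordinate $y_k$ and a *selector* coordinate $\sigma_k$.

For each pair $\{k,\ell\}$ at distance $n\in\{1,\dots,s\}$, fix a shortest path $k=k_0,\dots,k_n=\ell$. For its $j$-th link $\{k_{j-1},k_j\}$, choose a scope containing that link. These $n$ scopes are distinct because the path is shortest.

The path receives its own new coordinates $z_0,\dots,z_n$ and $u_1,\dots,u_n$, with $z_t$ and $u_t$ owned by $k_t$. Write

$$Z_t=\sqrt n\,z_t,\qquad U_t=\sqrt n\,u_t\ \ (1\le t\le n),\qquad U_0=y_k,\qquad U_{n+1}=y_\ell .$$

**Quadratic terms.** Let $\theta_0=1$, $\theta_n=0$, and $\theta_t=t/n$ for $0<t<n$. For each path, add $\frac12Q_j$ to the cost of the scope chosen for link $j$, where

$$Q_j=U_j^2+\theta_{j-1}Z_{j-1}^2+(1-\theta_j)Z_j^2+n(Z_j-Z_{j-1})^2.\tag{11}$$

For each node $k$, add $\frac12y_k^2+\gamma\|\boldsymbol w_k\|^2$ to the cost of one scope containing $k$. The total Hessian of these terms is the form

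$$2\gamma\|\boldsymbol w\|^2+\sum_ky_k^2+\sum_{\text{paths}}\Big[\sum_{t=0}^nZ_t^2+\sum_{t=1}^nU_t^2+n\sum_{j=1}^n(Z_j-Z_{j-1})^2\Big].\tag{12}$$

**Oscillating terms.** A *test* $\tau$ is a path together with a bit $b\in\{0,1\}$. Its *pairs* are $(Z_t,U_{t+b})$ for $0\le t\le n$. Assign this pair to link $j=\min\{\max\{t+b,1\},n\}$. Both of its coordinates are owned by endpoints of that link.

Choose smooth $1$-periodic functions $\eta_\tau:\mathbb R\to[0,1]$ with pairwise disjoint supports, each equal to one on some interval. Choose a smooth $1$-periodic $\psi$ with $-\varepsilon\le\psi''\le1$ and $\psi''=1$ on some interval.

For each pair of each test, and both signs in $\xi=(Z_t\pm U_{t+b})/\sqrt2$, add to the cost of the scope of link $j$ the term

$$-g_\xi\,m_\xi^{-2}\,\psi(m_\xi\xi),\qquad g_\xi=\prod_{x\in\{k_{j-1},k_j\}}\eta_\tau(m_x\sigma_x).\tag{13}$$

The number $\varepsilon>0$ and the frequencies $m_x,m_\xi$ are chosen below. This defines smooth costs $J_i$ and their sum $J$.

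**Test operators.** For a test $\tau$, let $\boldsymbol v$ be the vector with $z_0=\dots=z_n=1$ and all other coordinates zero. Let $y=y_k$ if $b=0$, and $y=y_\ell$ if $b=1$. Define

$$\mathcal L_\tau=\partial_{\boldsymbol v}^2-\sum_{t=1}^n\partial_{u_t}^2-n\,\partial_y^2,\qquad\mathcal L_\tau^+=\partial_{\boldsymbol v}^2+\sum_{t=1}^n\partial_{u_t}^2+n\,\partial_y^2.\tag{14}$$

Every selector is null for $\mathcal L_\tau$. So is every form $\xi$ of $\tau$, since its positive and negative contributions both equal $n/2$.

**Lemma 2 (Hard Problem).** *Fix a smooth, compactly supported probability density $\rho$ and a number $\varepsilon'>0$. One can choose $\varepsilon$ and the frequencies so that:*

*(a) $\nabla^2J\succeq\gamma\boldsymbol I$, and $-2\boldsymbol I\preceq\nabla^2J_i\preceq6s^2\boldsymbol I$ for all $i$;*

*(b) $\int\rho\,\partial_{y_k}^2J\ge1$ for all $k$;*

*(c) each test $\tau$ on a path of length $n$ has a probability density $\rho_\tau$ such that, for all $F$ with bounded Hessian,*

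$$\int\rho_\tau\,\mathcal L_\tau^+J\le12\gamma n,\qquad\Big|\int(\rho_\tau-\rho)\,\mathcal L_\tau F\Big|\le\varepsilon'\|\nabla^2F\|_\infty.\tag{15}$$

*Proof.* Once $\psi$ and the selector frequencies are fixed, the Hessian of (13) is $-g_\xi\psi''(m_\xi\xi)\boldsymbol\xi\boldsymbol\xi^\top+O(1/m_\xi)$, uniformly in $\boldsymbol w$. Define the *ideal Hessians* of the $J_i$ and of $J$ by replacing each such contribution with

$$-g_\xi\max\{\psi''(m_\xi\xi),0\}\,\boldsymbol\xi\boldsymbol\xi^\top .$$

There are finitely many terms. We fix $\varepsilon$ so small that, for any selector frequencies and all sufficiently large $m_\xi$, each true Hessian is within $\gamma/2$ of its ideal one in operator norm.

*Part (a).* At a given point, call a pair *open* if its factor $g_\xi$ is nonzero. An open pair $(Z,U)$ subtracts from the ideal Hessian a form between $0$ and

$$\tfrac12(Z+U)^2+\tfrac12(Z-U)^2=Z^2+U^2 .$$

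The $\eta_\tau$ have disjoint supports, so the selector of each node admits at most one test. A coordinate occurs in at most one pair of each test. Consequently, each coordinate lies in at most one open pair, and all open pairs on a link belong to the same test. By (12), the ideal Hessian of $J$ is at least $2\gamma\boldsymbol I$.

For the local lower bound, consider one link of one path. Each $y$ coordinate contributes at least $-y^2$ in total, and the subtraction of $U_j^2$ is covered by (11). It remains to treat the $z$ coordinates.

- On the first or last link, at most $Z_{j-1}^2+Z_j^2$ is subtracted. The coefficients $\theta_{j-1}$ and $1-\theta_j$ are both at least $1-1/n$. What remains is therefore at least $-z_{j-1}^2-z_j^2$.
- On any other link, at most one of $Z_{j-1}^2$ and $Z_j^2$ is subtracted, and $\theta_{j-1}+1-\theta_j=1-1/n$. For some $|\alpha|\le1$, what remains is at least
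$$\alpha(Z_{j-1}^2-Z_j^2)-z_j^2+n(Z_j-Z_{j-1})^2\ \ge\ -\tfrac32(z_{j-1}^2+z_j^2).$$
Here we used $|Z_{j-1}^2-Z_j^2|\le n(Z_j-Z_{j-1})^2+\frac14(z_{j-1}+z_j)^2$.

Different paths use disjoint $z$ and $u$ coordinates, and a scope carries at most one link of each path. Thus every local ideal Hessian is at least $-\frac32\boldsymbol I$. It is at most $(3s^2+2)\boldsymbol I$, because (11) has norm at most $n+2n^2$. Adding the error $\gamma/2$ proves (a).

*Part (b).* The quadratic terms contribute $1+2\gamma$. After two integrations by parts, each term (13) contributes $O(m_\xi^{-2})$. Hence (b) holds for large $m_\xi$.

*Part (c).* List all the selectors first and then all the forms $\xi$. Start with $\rho_\tau=\rho$ for every test, and choose the frequencies in the order of the list.

Whenever the current item is a selector on the path of $\tau$, or a form of $\tau$, update $\rho_\tau$ by Lemma 1. Take $\varphi$ supported where $\eta_\tau=1$ in the first case, and where $\psi''=1$ in the second.

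Given the earlier choices, each frequency faces finitely many requirements, including those for (a) and (b). All of them hold once it is large enough. We can therefore keep the accumulated error of every test below $\varepsilon'$, which is the second inequality in (15).

On the support of the final $\rho_\tau$, every pair of $\tau$ subtracts exactly $Z_t^2+U_{t+b}^2$ from (12). The differences $Z_j-Z_{j-1}$ vanish on $\boldsymbol v$. Hence $\nabla^2J[\boldsymbol e]\le3\gamma\|\boldsymbol e\|^2$ for each direction $\boldsymbol e$ appearing in (14). On that support,

$$\mathcal L_\tau^+J\le3\gamma\,\big((n+1)+n+n\big)\le12\gamma n .$$

This proves the first inequality in (15). ∎

**Theorem 2 (Necessary Condition).** *Let $c\le\Delta/6$. On every network there is a problem with $C^\infty$ costs that splits over a family $\mathcal C$ only if*

$$p_s(\mathcal C)\le150\,c/\Delta.\tag{16}$$

*Proof.* Apply Lemma 2 with $\gamma=6c/\Delta$ and $\varepsilon'=\gamma/(12ds^22^N)$. By (a) and $s^2\Delta\le\delta$, the costs $\frac\Delta6J_i$ satisfy A.1 and A.2. Scaling does not affect splitting, so suppose that $J=\sum_CF_C$ as in (3).

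Both $F_C$ and $J-F_C$ are convex. Thus $F_C$ has a Lipschitz gradient and

$$0\preceq\nabla^2F_C\preceq\nabla^2J\preceq6ds^2\boldsymbol I .$$

Define the share of node $k$ held by cluster $C$ as

$$\beta_{C,k}=\int\rho\,\partial_{y_k}^2F_C .$$

These numbers are nonnegative and vanish when $k\notin C$. By (b), $\sum_C\beta_{C,k}\ge1$.

Convexity gives $|\mathcal L_\tau F_C|\le\mathcal L_\tau^+F_C$. There are at most $2^N$ clusters, so (15) yields

$$\sum_C\Big|\int\rho\,\mathcal L_\tau F_C\Big|\le\int\rho_\tau\,\mathcal L_\tau^+J+\frac\gamma2\le12\gamma n+\frac\gamma2 .$$

The operators of the two tests on the path from $k$ to $\ell$ differ by $n(\partial_{y_k}^2-\partial_{y_\ell}^2)$. Therefore

$$\sum_C|\beta_{C,k}-\beta_{C,\ell}|\le25\gamma\qquad\text{whenever }\mathrm{dist}(k,\ell)\le s.\tag{17}$$

It remains to round the shares. Draw independent uniform points $(C,x)$ from $\mathcal C\times[0,\max\beta]$, and assign node $k$ to the first draw with $x<\beta_{C,k}$. The nodes assigned to one draw form a subset of $C$, so this defines a random partition into clusters.

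Nodes $k$ and $\ell$ are separated exactly when the first draw accepted by either of them is accepted by only one. For $\mathrm{dist}(k,\ell)\le s$, this has probability

$$\frac{\sum_C|\beta_{C,k}-\beta_{C,\ell}|}{\sum_C\max\{\beta_{C,k},\beta_{C,\ell}\}}\le25\gamma=\frac{150\,c}{\Delta},$$

which proves (16). ∎

### 3.3. Matching bounds

**Corollary 1 (Every Network).** *For every network and every family $\mathcal C$,*

$$p_1(\mathcal C)\le\frac{c}{34dB\delta}\ \Longrightarrow\ \text{every problem splits over }\mathcal C\ \Longrightarrow\ p_1(\mathcal C)\le\frac{150\,c}{\Delta}.\tag{18}$$

*Proof.* A ball of radius two has a spanning tree with fewer than $B$ links, so $q_2\le Bp_1$. The first implication is Theorem 1 with $\Delta$ increased to $\delta$. The second follows from Theorem 2 and $p_1\le p_s$, and is trivial if $c>\Delta/6$. ∎

For bounded degree and comparable $\delta$ and $\Delta$, the two conditions match up to a constant. In this regime, arbitrary nonlinear splittings improve the worst-case threshold by at most a constant factor over the fixed rule (6).

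We next allow any ratio $\delta/\Delta$. Let $r^\star$ be the least integer $r\ge1$ such that every problem splits over the sets of diameter at most $r$.

Call $G$ *$\Lambda$-padded* if, for every integer $r\ge1$, some random partition into sets of diameter at most $r$ satisfies

$$\Pr\{\mathcal B(k,t)\not\subseteq P(k)\}\le\Lambda t/r\quad\text{for all }k\text{ and }t .$$

Every network is $O(\log N)$-padded [13]. One can take $\Lambda=O(1)$ for networks that exclude a fixed minor, including planar networks [14], and for networks of bounded doubling dimension. See [15] for all three statements.

**Corollary 2 (Cluster Diameter).** *If $c\le\Delta/300$ and $G$ is $\Lambda$-padded, then*

$$\min\Big\{\mathrm{diam}(G),\ \frac{\sqrt{\delta\Delta}}{1200\,c}\Big\}\ \le\ r^\star\ \le\ \Big\lceil\frac{68\,d\Lambda\sqrt{\delta\Delta}}{c}\Big\rceil.\tag{19}$$

*Moreover, if every problem splits over a family $\mathcal C$, then for each $k$ some member of $\mathcal C$ contains at least half of $\mathcal B\big(k,\sqrt{\delta\Delta}/(1200c)\big)$.*

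*Proof.* For the value of $r$ on the right of (19), we have $q_{s+1}\le2\Lambda s/r\le c/(34d\Delta)$. Theorem 1 gives the upper bound.

Conversely, suppose that every problem splits over $\mathcal C$. Take the random partition of Theorem 2, and set $L=\lfloor\Delta/(300c)\rfloor\ge1$. Two nodes at distance at most $Ls$ are joined by at most $L$ steps of length at most $s$. By a union bound, they lie in the same part with probability at least $1/2$.

Any two such nodes therefore share a cluster. Also, $P(k)$ contains in expectation at least half of any ball around $k$ of radius at most $Ls$. Finally, $Ls\ge\sqrt{\delta\Delta}/(1200c)$. ∎

**Corollary 3 (Scalable Networks).** *For a bounded-degree family of networks, the following are equivalent:*

*(i) for all $c,\delta,\Delta$, the diameter $r^\star$ is bounded over the family;*

*(ii) for every $\epsilon>0$ there is an $r$ such that each network has a random partition into sets of diameter at most $r$ that cuts every link with probability at most $\epsilon$.*

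*Proof.* Apply the two implications of (18) to the sets of diameter at most $r$. ∎

For bounded degree, condition (ii) is the link version of strong hyperfiniteness, which is equivalent to Yu's Property A [16].

## 4. EXAMPLES

We evaluate the bounds analytically in two settings. In both, the scopes are the links of the network.

**Setting 1 (planar networks and grids).** On a bounded-degree planar or doubling network with $c\le\Delta/300$, Corollary 2 gives

$$r^\star=\Theta\Big(\min\Big\{\mathrm{diam}(G),\ \frac{\sqrt{\delta\Delta}}c\Big\}\Big).\tag{20}$$

As $\Delta$ grows from the order of $c$ to $\delta$, the required diameter grows from $\sqrt{\delta/c}$ to $\delta/c$. On a large grid of fixed dimension $\nu$, the necessary and sufficient number of nodes per cluster is of order $(\sqrt{\delta\Delta}/c)^\nu$.

Formula (20) also holds on bounded-degree trees. There, every convex quadratic splits over single links by the chordal theorem [7, 8]. The obstruction therefore cannot be detected from the Hessian at any one point.

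**Setting 2 (expanders).** Take a cubic graph on $n_0$ nodes in which every set $A$ with $|A|\le n_0/2$ has at least $\phi|A|$ outgoing edges. Such graphs exist for a fixed $\phi>0$ and arbitrarily large $n_0$. A random partition whose parts all have at most $n_0/2$ nodes cuts some edge with probability at least $\phi/3$. If $c\le\phi\Delta/900$, Theorem 2 therefore forces a cluster containing more than half of the network.

Now replace each edge by a path of $Ls$ links, where $L=\lfloor\phi\Delta/(900c)\rfloor\ge1$. By (16), the ends of each path are separated with probability at most $\phi/6$. Some cluster must again contain more than $n_0/2$ of the original nodes. A ball of radius $t$ in a cubic graph has fewer than $3\cdot2^t$ nodes, so for large $n_0$

$$r^\star\ge Ls\log_2(n_0/6)=\Omega\Big(\frac{\sqrt{\delta\Delta}}c\log N\Big).\tag{21}$$

The logarithmic factor that (19) gives for general networks is thus necessary.

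## 5. CONCLUSION

We related the removal of local non-convexity to random partitions of the network. For comparable upper and lower smoothness, the criterion is tight up to constants on every bounded-degree network and for every cluster family. For unequal smoothness, the required cluster diameter is set by the geometric mean $\sqrt{\delta\Delta}$. This law is sharp on planar and doubling networks, and sharp with a factor $\log N$ in the worst case over networks. In these regimes, reweighting combined with zero-sum diagonal terms, the device used in [1] to create non-convexity, is an order-optimal way to remove it.

Two limits remain. When $\Delta\ll\delta$, the quantities $p_s$ and $q_{s+1}$ need not be comparable for an arbitrary network and cluster family. The hard problem also uses block dimensions that depend on the network and on $s$.
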